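# SHARP STEP SIZES IN THE WEAK AND STRONG CONVERGENCE THEOREMS FOR THE SPLIT GENERALIZED MIXED EQUILIBRIUM PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract**

For each constant averaging weight $\theta\in(0,1)$, we find exactly the step sizes for which Ye's two algorithms solve every consistent split generalized mixed equilibrium problem in Hilbert spaces under the standard monotonicity and regularity assumptions. For the weakly convergent algorithm, the answer depends on whether the resolvent parameter is fixed. For split equilibrium problems the sharp condition is $\mu\|A\|^2\le 2(1+\theta)$ if it is fixed, and $\mu\|A\|^2\le 2(1+2\theta)/(1+\theta)$ if it may vary while staying away from zero. Between these bounds we construct a problem in $\mathbb R^3$ for which every fixed parameter gives convergence, while periodic switching between two values gives exponential growth. At the first bound, the worst-case decay of $\|x_{n+1}-x_n\|$ slows from $n^{-1/2}$ to $n^{-1/4}$.

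**Keywords** split generalized mixed equilibrium problem; sharp step size; counterexample; gap function

**Mathematics Subject Classification** 47H05; 47H09; 47J25; 65K15

## 1 Introduction and Preliminaries

Let $C$ and $K$ be nonempty closed convex subsets of real Hilbert spaces $H_1$ and $H_2$. Given $f:C\times C\to\mathbb R$, $\varphi:C\to\mathbb R$ and $B:C\to H_1$, write $GMEP(f,\varphi,B)$ for the set of $x\in C$ with

$$f(x,y)+\varphi(y)-\varphi(x)+\langle Bx,y-x\rangle\ge0\quad\text{for all }y\in C.$$

Given similar data $g,\psi,S$ on $K$ and a bounded linear operator $A:H_1\to H_2$, the split generalized mixed equilibrium problem (SGMEP) of Ye [1] asks for a point of

$$\Omega=\{x\in GMEP(f,\varphi,B):Ax\in GMEP(g,\psi,S)\}.$$

The case $B=S=0$ is called the SMEP, and the case $\varphi=\psi=0$ the SGEP. Both restrictions together give the split equilibrium problem (SEP) of He [2].

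For $\alpha,\beta\in(0,\infty]$ and $L>0$, let $\mathcal P=\mathcal P(\alpha,\beta,L)$ be the class of problems satisfying the following hypotheses of [1].

* $f$ vanishes on the diagonal, is monotone, is weakly upper semicontinuous in its first variable, and is convex and lower semicontinuous in its second. The function $\varphi$ is convex and lower semicontinuous.
* Either $C$ is bounded, or for each $x\in H_1$ and $s>0$ there is $y\in C$ such that $f(z,y)+\varphi(y)-\varphi(z)+\frac1s\langle y-z,z-x\rangle<0$ for all $z\in C$ outside a bounded set.
* $g,\psi,K$ satisfy the same two conditions.
* $B$ is $\alpha$-inverse-strongly monotone, $S$ is $\beta$-inverse-strongly monotone, $\|A\|\le L$ and $\Omega\ne\emptyset$.

Here $\alpha=\infty$ means $B=0$, and $\beta=\infty$ means $S=0$. The algorithms evaluate $S$ outside $K$, so we assume that $S$ is $\beta$-inverse-strongly monotone on all of $H_2$. Kirszbraun's theorem, applied to $I-2\beta S$, always provides such an extension.

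With the resolvents recalled in Lemma 2.1, put

$$u_n=T^{f,\varphi}_{r_n}(x_n-r_nBx_n),\quad w_n=T^{g,\psi}_{r_n}(Au_n-r_nSAu_n),\quad z_n=P_C\big(u_n+\mu A^*(w_n-Au_n)\big).$$

Starting from $x_1\in C=C_1$, the two algorithms of [1] are

$$x_{n+1}=\alpha_nx_n+(1-\alpha_n)z_n \tag{1.1}$$

and, for an anchor $x_0\in H_1$,

$$\begin{cases}y_n=\alpha_nu_n+(1-\alpha_n)z_n,\\ C_{n+1}=\{v\in C_n:\|y_n-v\|\le\|u_n-v\|\le\|x_n-v\|\},\\ x_{n+1}=P_{C_{n+1}}x_0.\end{cases} \tag{1.2}$$

Ye takes $r_n\equiv r<2\min\{\alpha,\beta\}$ and $\mu\|A\|^2<1$. For a constant weight $\alpha_n\equiv\theta\in(0,1)$, this gives weak convergence of (1.1) and strong convergence of (1.2). He [2] has no averaging step, but lets $r_n$ vary. We determine how far Ye's conditions can be relaxed, and show that the decision to fix $r_n$ changes the answer.

Throughout, $r,\mu>0$ and $\theta\in(0,1)$ are given, and

$$a=\frac r\alpha,\quad b=\frac r\beta,\quad \rho=1-\frac a2,\quad c=2-\frac b2,\quad m=\mu L^2.$$

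When $r<2\alpha(1+\theta)$, that is, when $\rho+\theta>0$, we also put

$$\tau=\frac{\theta}{\rho+\theta},\qquad \kappa=\rho\tau<\theta .$$

Parameter sequences are called *admissible* if $\theta\le\alpha_n$, $\sup\alpha_n<1$, $r_n\le r$ and $\inf r_n>0$.

Two parameter choices have to be treated separately. In both examples below, $H_1=H_2=C=\mathbb R$, $A=LI$, $f=g=0$, $\varphi=\psi=0$, $Bx=x/\alpha$ and $r=2\alpha$. Thus $u_n=-x_n$.

**Example 1.1** Let $K=\mathbb R$, $\beta=\alpha$, $Sy=y/\beta$ and $m=1$. Then $\Omega=\{0\}$, but $z_n=x_n$, so (1.1) never moves.

**Example 1.2** Let $K=\{0\}$, $\beta=\infty$ and $m=2$. Again $\Omega=\{0\}$ and $z_n=x_n$.

We call these two choices ($r=2\alpha$, $m=c$, $b\in\{0,2\}$) *exceptional*. After they are removed from the ranges for (1.1), the exact conditions for convergence on all of $\mathcal P$ are as follows.

| Algorithm | Range of $r$ | Largest $m$ | Largest $m$ if $B=S=0$ |
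|---|---|---|---|
| (1.1), $r_n\equiv r$ | $r<2\alpha(1+\theta)$ | $c/(1-\kappa)$ | $2(1+\theta)$ |
| (1.1), all admissible $r_n$ | $r<2\alpha$ | $c(1+\kappa)$ | $2(1+2\theta)/(1+\theta)$ |
| (1.1), all admissible $r_n$ | $2\alpha\le r<2\alpha(1+\theta)$ | $c/(1-\kappa)$ | not applicable |
| (1.2) | $r\le2\alpha$ | $c(1+\theta)$ | $2(1+\theta)$ |

The bound $\mu\|A\|^2<1$ also appears in [2, 3, 4]. For pure resolvents, Byrne, Censor, Gibali and Reich [5] allow $\mu\|A\|^2<2$. For a single inclusion, under-relaxation permits $r<4\alpha$ [6, 7]. The strongest earlier tools we know are the composition rules for conically averaged mappings [8, 9]. Applied to (1.1) with fixed $r<2\alpha$, they give $m<c(1+\kappa)$. Above that value one step can increase the distance to the solution (Lemma 2.7), so no argument based on Fejér monotonicity in the given norm can reach the first row of the table.

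We use instead the regularized gap function of Fukushima [11]. Adding it to the squared distance is a known device for continuous-time projection dynamics [12]. Our use of planar rotations as extremal examples follows Huang, Ryu and Yin [10]. Sharp thresholds in a different regime, that of vanishing resolvent parameters in viscosity methods, are studied in [13]. We do not treat a variable $\mu$.

## 2 Preliminaries

We write $X\lesssim Y$ if $X\le kY$ with $k$ depending only on $\alpha,\beta,L,r,\mu,\theta$. Recall that $B$ is $\alpha$-inverse-strongly monotone if $\langle Bx-Bx',x-x'\rangle\ge\alpha\|Bx-Bx'\|^2$. We use Opial's lemma and the demiclosedness principle in their usual forms [14].

**Lemma 2.1** ([1, Lemma 2.4]) *For $s>0$ and $x\in H_1$, there is a unique $z=T_s^{f,\varphi}x\in C$ with*
$$f(z,y)+\varphi(y)-\varphi(z)+\tfrac1s\langle y-z,z-x\rangle\ge0\quad\text{for all }y\in C,$$
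*and $T_s^{f,\varphi}$ is firmly nonexpansive.*

Put
$$T_s=T_s^{f,\varphi}(I-sB),\qquad R_s=T_s^{g,\psi}(I-sS),\qquad U_s=I-\mu A^*(I-R_s)A.$$
For every $s>0$, the set $\Omega$ consists of the points $x$ with $T_sx=x$ and $R_sAx=Ax$. Along either algorithm we write
$$\lambda_n=1-\alpha_n,\quad p_n=x_n-u_n,\quad e_n=Au_n-w_n,\quad q_n=\mu A^*e_n,\quad \tilde q_n=u_n-z_n.$$

The next estimates are standard. We include the proof because identity (2.1) is needed later.

**Lemma 2.2** *Let $0<s\le r$.*

(1) *If $p=(I-T_s)x-(I-T_s)x'$, then $2\langle p,x-x'\rangle\ge(1+\rho)\|p\|^2$.*

(2) *If $c>0$, $e=(I-R_s)Au-(I-R_s)Au'$ and $q=\mu A^*e$, then $2\langle q,u-u'\rangle\ge\mu c\|e\|^2\ge\frac cm\|q\|^2$.*

(3) *For all $s'>0$, $\|T_{s'}x-T_sx\|\le|1-s'/s|\,\|x-T_sx\|$. The same holds for $R_s$.*

**Proof** Let $v=x-x'$ and $k=s(Bx-Bx')$. If $a>0$, then
$$\langle p,v\rangle-\Big(1-\frac a4\Big)\|p\|^2=\langle p-k,v-p\rangle+\Big(\langle k,v\rangle-\frac{\|k\|^2}a\Big)+\frac1a\Big\|k-\frac a2p\Big\|^2. \tag{2.1}$$
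The first term on the right is nonnegative by firm nonexpansiveness, and the second because $s\le r$. If $a=0$, then $k=0$ and only the first term occurs. This proves (1). The same identity for $R_s$, together with $\|q\|\le\mu L\|e\|$, proves (2).

If $u=T_sx$, the defining inequality of the resolvent gives $u=T^{f,\varphi}_{s'}\big(u+\frac{s'}s(x-u)-s'Bx\big)$. Nonexpansiveness of $T_{s'}^{f,\varphi}$ now gives (3). ∎

**Lemma 2.3** *Let $\rho+\theta>0$, and let vectors $v,p,q$ satisfy*
$$\ell_1:=2\langle p,v\rangle-(1+\rho)\|p\|^2\ge0,\qquad \ell_2:=2\langle q,v-p\rangle-(1-\kappa)\|q\|^2\ge0.$$
*Put $E=E(v,p,q)=\ell_1+\ell_2+(\rho+\theta)\|p+\tau q\|^2$. Then $\|p\|+\|q\|\lesssim\|v\|$ and*
$$2\langle p+q,v\rangle=(1-\theta)\|p+q\|^2+E. \tag{2.2}$$
*If $\rho\ne0$, then also*
$$\|p\|^2+\|q\|^2\lesssim\|v\|\sqrt E. \tag{2.3}$$

**Proof** The first bound holds because $1+\rho$ and $1-\kappa$ are positive. It implies $E\lesssim\|v\|^2$. Identity (2.2) follows by expansion. With $k=p+\tau q$, another expansion using $\kappa=\rho\tau$ gives
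$$\tau(\tau-1)\|q\|^2=\ell_1+\tau\ell_2-\big\langle k,\,2(v-p)+(1-\rho)(k-2\tau q)\big\rangle .$$
The absolute value of the right side is $\lesssim\|v\|\sqrt E$. If $\rho\ne0$, then $\tau\ne1$, which bounds $q$. The bound on $p=k-\tau q$ follows. ∎

**Lemma 2.4** *Let $u,x^*\in C$, $q\in H_1$, $v=u-x^*$ and $\tilde q=u-P_C(u-q)$.*

(1) *If $\gamma>0$ and $2\langle q,v\rangle\ge\|q\|^2/(1+\gamma)$, then*
$$2\langle\tilde q,v\rangle-(1-\gamma)\|\tilde q\|^2\ge\frac{\|q-(1+\gamma)\tilde q\|^2}{1+\gamma}.$$

(2) *If $\gamma\le0$, then*
$$2\langle\tilde q,v\rangle-(1-\gamma)\|\tilde q\|^2\ge2\langle q,v\rangle-(1-\gamma)\|q\|^2+(1-\gamma)\|q-\tilde q\|^2.$$

**Proof** The vector $\nu=\tilde q-q$ is an outer normal to $C$ at $u-\tilde q$. Testing it against $x^*$ and $u$ gives
$$\langle\tilde q,v\rangle\ge\langle q,v\rangle+\langle\nu,\tilde q\rangle,\qquad\langle\nu,\tilde q\rangle\le0.$$
Part (1) follows by completing the square. For (2), use
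$$(1-\gamma)\|q\|^2+2\langle\nu,\tilde q\rangle=(1-\gamma)(\|\tilde q\|^2+\|\nu\|^2)+2\gamma\langle\nu,\tilde q\rangle .\qquad∎$$

**Lemma 2.5** *Let $c>0$ and $x^*\in\Omega$. Let $\{r_n\}$ be admissible, and let $\{x_n\}$ and $\{u_n\}$ be bounded.*

(1) *Suppose that $m<c$, or that $m=c$ and $b\notin\{0,2\}$. If $2\langle q_n,u_n-x^*\rangle-\|q_n\|^2\to0$, then $q_n\to0$.*

(2) *If $p_n\to0$ and $q_n\to0$, then $e_n\to0$ and every weak cluster point of $\{x_n\}$ lies in $\Omega$. If in addition $\lim\|x_n-x\|$ exists for every $x\in\Omega$, then*
$$x_n\rightharpoonup\bar x,\quad u_n\rightharpoonup\bar x,\quad w_n\rightharpoonup A\bar x\quad\text{for some }\bar x\in\Omega. \tag{2.4}$$

**Proof** (1) With $v_n=A(u_n-x^*)$, the given expression is at least
$$\mu\big(2\langle e_n,v_n\rangle-c\|e_n\|^2\big)+\mu(c-m)\|e_n\|^2.$$
Both terms are nonnegative, so both tend to zero. This settles the case $m<c$.

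In the other case put $k_n=r_n(SAu_n-SAx^*)$. Identity (2.1) for $R_{r_n}$ gives $k_n-\frac b2e_n\to0$ and $\langle k_n,v_n\rangle-\|k_n\|^2/b\to0$. All these sequences are bounded, so $2\langle e_n,v_n\rangle-\|e_n\|^2\to0$. Hence $(c-1)\|e_n\|^2\to0$, and $c\ne1$.

(2) Lemma 2.2(2) gives $e_n\to0$. Let $s=\min\{\inf r_n,2\alpha,2\beta\}$, so that $T_s$ and $R_s$ are nonexpansive. By Lemma 2.2(3), $\|x_n-T_sx_n\|\le2\|p_n\|$ and $\|Au_n-R_sAu_n\|\le2\|e_n\|$. Demiclosedness and Opial's lemma finish the proof. ∎

The following lemma replaces Fejér monotonicity. The function $G$ in it is twice the regularized gap function.

**Lemma 2.6** *Let $0<\lambda\le1$, let $F:C\to H_1$ be $\frac\lambda2$-inverse-strongly monotone, and let $h:C\to\mathbb R$ be convex and lower semicontinuous. For $x\in C$, let $z$ minimize $h+\frac12\|\cdot-x+Fx\|^2$ over $C$, and put*
$$d=z-x,\quad\nu=-Fx-d,\quad\Delta=h(x)-h(z)+\langle\nu,d\rangle,\quad G(x)=\|d\|^2+2\Delta.$$
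*Then $\Delta\ge0$ and $G(x+\lambda d)\le G(x)-2\lambda\Delta$.*

**Proof** Optimality of $z$ means that
$$h(v)\ge h(z)+\langle\nu,v-z\rangle\quad\text{for all }v\in C. \tag{2.5}$$
Taking $v=x$ gives $\Delta\ge0$. Use primes for the quantities at $x'=x+\lambda d$. By (2.5) with $v=z'$ and by convexity,
$$h(x')-h(z')+\langle\nu,d'\rangle\le h(x')-h(z)+\langle\nu,z-x'\rangle\le(1-\lambda)\Delta.$$
Put $k=Fx'-Fx$. Then $\nu'-\nu=d-k-d'$, and therefore
$$G(x')\le2(1-\lambda)\Delta+2\langle d-k,d'\rangle-\|d'\|^2\le2(1-\lambda)\Delta+\|d-k\|^2.$$
Finally, $\langle k,\lambda d\rangle\ge\frac\lambda2\|k\|^2$ gives $\|d-k\|\le\|d\|$. ∎

All remaining counterexamples start from one *planar model*. Let $H_1=H_2=K=\mathbb C$, regarded as $\mathbb R^2$, with $A=LI$ and $\varphi=\psi=0$. Given real $\xi$, real $\eta\ne0$ and a small $t>0$, put $\zeta_1=i\xi t$ and $\zeta_2=i\eta t/m$. Define the multiplication operators
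$$B=\frac{\zeta_1}{\alpha(2+\zeta_1)},\quad S=\frac{\zeta_2}{\beta(2+\zeta_2)},\quad W_1=\frac{(1-a/2)\zeta_1}r,\quad W_2=\frac{(1-b/2)\zeta_2}r,$$
and the bifunctions
$$f(x,y)=\langle W_1x,y-x\rangle,\qquad g(x,y)=\langle W_2x,y-x\rangle. \tag{2.6}$$

For imaginary $\zeta$ we have $\operatorname{Re}\frac\zeta{2+\zeta}=|\frac\zeta{2+\zeta}|^2$, so $B$ and $S$ have the required constants. In finite dimensions, any bifunction of the form (2.6) with a skew matrix satisfies our hypotheses on a closed convex set containing $0$ (take $y=0$ in the coercivity condition).

**Lemma 2.7** *Put $\sigma=c/m-1$. Run (1.1) on the planar model with $x_1=1$, $r_n\equiv r$ and $\alpha_n\equiv\theta$. For small $t$, we have $\Omega=\{0\}$ in both of the following cases.*

(1) *If $C=\mathbb C$, then $x_n=M^{n-1}$, where $|1-M|=(1-\theta)|\xi+\eta|t+O(t^2)$ and*
$$|M|^2=1-(1-\theta)Q(\xi,\eta)t^2+O(t^4),\qquad Q(\xi,\eta)=\rho\xi^2+\sigma\eta^2+\theta(\xi+\eta)^2.$$

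(2) *If $\max\{0,\xi\}<\delta<\xi+\eta$ and $C=\{v:\operatorname{Im}(e^{i\delta t}v)\ge0\}$, then $x_1,x_2$ are interior points of $C$, $x_2$ is not real, and*
$$|x_2|^2=1-(1-\theta)\big[\rho\xi^2+\sigma\eta^2+(\xi+\eta-\delta)^2+\theta\delta^2\big]t^2+O(t^3).$$

**Proof** Let
$$\Phi_a(\zeta)=\frac{1-a\zeta/(2+\zeta)}{1+(1-a/2)\zeta}=1-\zeta+\Big(1-\frac a4\Big)\zeta^2+O(\zeta^3).$$
If $C=\mathbb C$, then $T_r,R_r,U_r$ are multiplications by $T=\Phi_a(\zeta_1)$, $R=\Phi_b(\zeta_2)$ and $U=1-m(1-R)$. For small $t$ the number $R$ is not real, so $\Omega=\{0\}$ in both cases. Moreover,
$$|T|^2=1-\rho\xi^2t^2+O(t^4),\quad|U|^2=1-\sigma\eta^2t^2+O(t^4),\quad UT=1-i(\xi+\eta)t+O(t^2). \tag{2.7}$$
Squared moduli are even in $t$, because these numbers are rational functions of $it$ with real coefficients. Part (1) follows by taking $z=UT$ in
$$|\theta+(1-\theta)z|^2=\theta+(1-\theta)|z|^2-\theta(1-\theta)|1-z|^2. \tag{2.8}$$

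In case (2), $T=1-i\xi t+O(t^2)$ lies in $C$, so still $u_1=T$. The point $UT$ lies outside $C$, at distance $(\xi+\eta-\delta)t+O(t^2)$. Its projection satisfies $z_1=1-i\delta t+O(t^2)$ and $|z_1|^2=|UT|^2-\operatorname{dist}(UT,C)^2$. Now apply (2.8). Since $x_1$ is interior and $\theta>0$, the point $x_2$ is interior too. ∎

## 3 Main Results

**Theorem 3.1** (Weak convergence, fixed resolvent parameter) *The following are equivalent.*

(a) *For every problem in $\mathcal P$ and every $x_1\in C$, iteration (1.1) with $r_n\equiv r$ and $\alpha_n\equiv\theta$ converges weakly to a point of $\Omega$.*

(b) *The parameters are not exceptional, and*
$$r<2\alpha(1+\theta),\qquad m\le\frac c{1-\kappa}. \tag{3.1}$$

*Under* (b), *conclusion (2.4) holds for $r_n\equiv r$ and all admissible $\{\alpha_n\}$. If (3.1) fails, then $\|x_n\|\to\infty$ for a linear problem in $\mathbb R^2$ with a unique solution.*

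**Proof** Suppose that (3.1) fails. If $\rho+\theta\le0$, then $Q(\xi,1)\to-\infty$ as $\xi\to-\infty$. Otherwise
$$Q(\xi,\eta)=(\rho+\theta)(\xi+\tau\eta)^2+\Big(\frac cm-(1-\kappa)\Big)\eta^2, \tag{3.2}$$
so $Q(-\tau,1)<0$. In either case Lemma 2.7(1) gives $|M|>1$ for small $t$. Together with Examples 1.1 and 1.2, this shows that (a) implies (b).

Assume (b). Then $c>0$. Put $F=I-U_rT_r$ on $C$. For $x,x'\in C$, Lemma 2.2 shows that the vectors
$$v=x-x',\quad p=(I-T_r)x-(I-T_r)x',\quad q=(I-U_r)T_rx-(I-U_r)T_rx'$$
satisfy the hypotheses of Lemma 2.3. Since $p+q=Fx-Fx'$, identity (2.2) shows that $F$ is $\frac{1-\theta}2$-inverse-strongly monotone.

As $\lambda_n\le1-\theta$, Lemma 2.6 applies with $h=0$. Here $d_n=z_n-x_n$, $\nu_n=-Fx_n-d_n$, $\Delta_n=\langle\nu_n,d_n\rangle$ and $G_n:=G(x_n)=\|Fx_n\|^2-\|\nu_n\|^2$. Thus
$$\|d_n\|^2\le G_n\le\|Fx_n\|^2,\qquad G_{n+1}\le G_n-2\lambda_n\Delta_n. \tag{3.3}$$

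Fix $x^*\in\Omega$ and put $E_n=E(x_n-x^*,p_n,q_n)$. The projection inequality $\langle\nu_n,z_n-x^*\rangle\ge0$ gives $\langle\nu_n,x_n-x^*\rangle\ge-\Delta_n$. Using $x_{n+1}=x_n-\lambda_n(Fx_n+\nu_n)$ and (2.2), we obtain
$$\|x_{n+1}-x^*\|^2\le\|x_n-x^*\|^2-\lambda_nE_n-\lambda_n(1-\theta)\|Fx_n\|^2+2\lambda_n\Delta_n+\lambda_n^2\|d_n\|^2.$$
Combining this with (3.3) gives
$$\|x_{n+1}-x^*\|^2+G_{n+1}\le\|x_n-x^*\|^2+G_n-\lambda_nE_n. \tag{3.4}$$

Both $G_n$ and $\|x_n-x^*\|^2+G_n$ are nonnegative and nonincreasing. Hence $\lim\|x_n-x^*\|$ exists, and $E_n\to0$.

If $\rho\ne0$, then (2.3) gives $p_n,q_n\to0$. If $\rho=0$, then $\kappa=0$ and $\tau=1$. In that case the definition of $E_n$ and Lemma 2.5(1) give $p_n+q_n\to0$ and $q_n\to0$. Lemma 2.5(2) completes the proof. ∎

The next theorem shows that *shortening* some resolvent steps can destroy this convergence.

**Theorem 3.2** (Weak convergence, variable resolvent parameter) *Conclusion (2.4) holds for (1.1), for every problem in $\mathcal P$, every $x_1\in C$ and all admissible sequences, if and only if condition* (b) *of Theorem 3.1 holds and*
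$$m\le c(1+\kappa)\quad\text{in case }r<2\alpha. \tag{3.5}$$
*If $r<2\alpha$ and $m>c(1+\kappa)$, there is a problem in $\mathcal P$ on $\mathbb R^3$ for which $\|x_n\|$ grows exponentially. In this problem $C$ is a half-space, $\varphi=\psi=0$, $\alpha_n\equiv\theta$, and $\{r_n\}$ is periodic with two values in $(0,r]$.*

**Proof** *Sufficiency.* Fix $x^*\in\Omega$. Apply Lemma 2.4 with $\gamma=\kappa$, using part (1) if $\rho>0$ and part (2) if $\rho\le0$. Together with Lemma 2.2, it shows that $(x_n-x^*,p_n,\tilde q_n)$ satisfies the hypotheses of Lemma 2.3. Let $\tilde E_n$ be the corresponding value of $E$. Since $x_{n+1}=x_n-\lambda_n(p_n+\tilde q_n)$, identity (2.2) gives
$$\|x_{n+1}-x^*\|^2\le\|x_n-x^*\|^2-\lambda_n\tilde E_n.$$
So $\lim\|x_n-x^*\|$ exists and $\tilde E_n\to0$.

If $\rho\ne0$, then (2.3) gives $p_n,\tilde q_n\to0$, and Lemma 2.4 gives $q_n\to0$. If $\rho=0$, then $p_n+\tilde q_n\to0$, while Lemmas 2.4(2) and 2.5(1) give $q_n-\tilde q_n\to0$ and $q_n\to0$. In both cases Lemma 2.5(2) applies.

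*Necessity.* Condition (b) is necessary by Theorem 3.1. So let $r<2\alpha$ and $m>c(1+\kappa)$. We construct one long step that increases the norm, followed by many short steps that return the iterate to its initial ray with almost no loss.

*Step 1: the long step.* Here $0<\tau<1$ and $\kappa>0$. In Lemma 2.7(2), take
$$\xi=-\tau,\qquad\eta=1+\kappa,\qquad\delta=1-\tau.$$
Since $\rho\tau^2+\theta(1-\tau)^2=\kappa$, the bracket in that lemma equals
$$\kappa+\kappa^2+\sigma(1+\kappa)^2=(1+\kappa)\Big(\frac{c(1+\kappa)}m-1\Big)<0.$$
Fix a small $t$ for which $|x_2|>1=|x_1|$. Since $w_1=LRu_1$ and $R$ is not real, the vectors $u_1,w_1$ form a real basis of $\mathbb C$.

*Step 2: adding rotations that do not affect the long step.* Pass to $H_1=H_2=K=\mathbb R^3=\mathbb C\times\mathbb R$. Replace $C$ by $C\times\mathbb R$, and extend $B,S,W_1,W_2$ by zero on the third axis. Write $[\omega]$ for the skew operator $v\mapsto\omega\times v$. Each $\omega\in\mathbb C\times\{0\}$ has a unique decomposition
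$$\omega=(1-\theta)(\omega_1+m\omega_2),\qquad\omega_1\in\mathbb Ru_1,\quad\omega_2\in\mathbb Rw_1.$$
For a large integer $k$, define $f$ and $g$ by (2.6) with the skew operators
$$W_1'=W_1+k[\omega_1],\qquad W_2'=W_2+k[\omega_2].$$
The resulting problem lies in $\mathcal P$, and $0\in\Omega$. Put
$$r_n=r\ \text{ if }n\equiv1\pmod{k+1},\qquad r_n=k^{-2}\ \text{ otherwise}.$$
Because $[\omega_1]u_1=0$ and $[\omega_2]w_1=0$, the points $u_1,w_1,x_2$ are those of Step 1, for all $k$ and $\omega$.

*Step 3: the short steps.* Let $s=k^{-2}$. Uniformly for bounded $\omega$,
$$\hat T:=(I+sW_1')^{-1}(I-sB)=I-\tfrac1k[\omega_1]+O(k^{-2}),$$
$$\hat U:=I-m\big(I-(I+sW_2')^{-1}(I-sS)\big)=I-\tfrac mk[\omega_2]+O(k^{-2}).$$
Whenever $x,\hat Tx,\hat U\hat Tx\in C$, a short step sends $x$ to $Nx$, where
$$N=\theta I+(1-\theta)\hat U\hat T=I-\tfrac1k[\omega]+O(k^{-2}).$$
Consequently
$$N^j=\exp\big(-\tfrac jk[\omega]\big)+O(k^{-1}),\qquad0\le j\le k. \tag{3.6}$$

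Let $\omega^0$ be the vector of length $\pi$ bisecting the angle between $x_1$ and $x_2$. The half-turn $\exp(-[\omega^0])$ takes $x_2$ to $|x_2|x_1$. The arc $\{\exp(-\vartheta[\omega^0])x_2:0\le\vartheta\le1\}$ projects onto the segment of $\mathbb C$ joining these two points. It therefore lies in the interior of $C$.

By compactness and (3.6), for all $\omega$ in a fixed neighborhood of $\omega^0$ and all large $k$, the points $N^jx_2$, $\hat TN^jx_2$ and $\hat U\hat TN^jx_2$ with $0\le j\le k$ lie in $C$. Hence $x_{k+2}=N^kx_2$.

*Step 4: closing the orbit exactly.* Let $\Pi$ be the orthogonal projection onto the plane $x_1^\perp$. For $\omega\in\mathbb C\times\{0\}$, put
$$\Psi(\omega)=\Pi\exp(-[\omega])x_2,\qquad\Psi_k(\omega)=\Pi N^kx_2.$$
Then $\Psi(\omega^0)=0$. The radial derivative of $\Psi$ at $\omega^0$ is a nonzero multiple of $\omega^0\times x_1\neq0$, which lies on the third axis. Turning $\omega^0$ within $\mathbb C$ turns the image of $x_2$ within $\mathbb C$ through twice the angle. So the angular derivative is a nonzero vector of $\mathbb C$, and $D\Psi(\omega^0)$ is invertible.

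Let $\Psi^{-1}$ be the local inverse on a small closed disc $D$ about $0$. By (3.6), the continuous map $v\mapsto v-\Psi_k(\Psi^{-1}v)$ is uniformly $O(1/k)$ on $D$. For large $k$, Brouwer's theorem gives it a fixed point $v_k=O(1/k)$.

With $\omega=\Psi^{-1}v_k$ we have $\Psi_k(\omega)=0$, so $x_{k+2}=\Gamma_kx_1$ for a real number $\Gamma_k$. Since $\Psi^{-1}v_k\to\omega^0$, (3.6) gives $\Gamma_k\to|x_2|>1$. Fix a large $k$ with $\Gamma_k>1$.

Each step of the iteration is positively homogeneous, so $x_{n+k+1}=\Gamma_kx_n$ for all $n$. None of $x_1,\dots,x_{k+1}$ is zero, and the growth is exponential. ∎

Taking $\alpha=\beta=\infty$ gives $\rho=1$, $c=2$ and $\kappa=\theta/(1+\theta)$. The upper bound on $r_n$ then plays no role in the proofs.

**Corollary 3.1** *Let $\alpha_n\equiv\theta$. Iteration (1.1) with a fixed $r>0$ converges weakly to a solution of every SMEP in $\mathcal P(\infty,\infty,L)$ if and only if $\mu L^2\le2(1+\theta)$. It does so for every $\{r_n\}$ with $\inf r_n>0$ if and only if $\mu L^2\le2(1+2\theta)/(1+\theta)$. The same thresholds hold for the SEP.*

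For $\theta=\frac12$ the thresholds are $3$ and $\frac83$. Since all our examples have $\varphi=\psi=0$, Theorems 3.1 and 3.2 are also exact for the SGEP.

Strictly below the larger threshold, divergence requires abrupt changes of $r_n$.

**Theorem 3.3** (Slowly varying resolvent parameter) *Let $r<2\alpha(1+\theta)$ and $m<c/(1-\kappa)$. If the sequences are admissible and $r_{n+1}-r_n\to0$, then (1.1) satisfies (2.4) for every problem in $\mathcal P$.*

**Proof** Fix $x^*\in\Omega$ and define $E_n$ as in Theorem 3.1. Lemma 2.2(2) gives
$$E_n\ge\mu\big(c-(1-\kappa)m\big)\|e_n\|^2+(\rho+\theta)\|p_n+\tau q_n\|^2,$$
so
$$\|p_n\|^2+\|q_n\|^2+\|e_n\|^2\lesssim E_n. \tag{3.7}$$
Put $F_s=I-U_sT_s$ and $G^s(x)=\|F_sx\|^2-\operatorname{dist}(x-F_sx,C)^2$. The proofs of (3.3) and (3.4) remain valid with $G^{r_n}$ evaluated at both $x_n$ and $x_{n+1}$.

By Lemma 2.2(2), the maps $U_s$ with $s\le r$ are uniformly Lipschitz. Hence Lemma 2.2(3) and (3.7) give
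$$\|F_{r_{n-1}}x_n-F_{r_n}x_n\|\lesssim|1-r_{n-1}/r_n|\sqrt{E_n},\qquad\|F_{r_n}x_n\|\lesssim\sqrt{E_n}.$$
Since $\operatorname{dist}(x-F_sx,C)\le\|F_sx\|$, the number $\bar G_n=G^{r_{n-1}}(x_n)\ge0$ satisfies $|G^{r_n}(x_n)-\bar G_n|\le\varepsilon_nE_n$ with $\varepsilon_n\to0$. Therefore
$$\|x_{n+1}-x^*\|^2+\bar G_{n+1}\le\|x_n-x^*\|^2+\bar G_n-(\lambda_n-\varepsilon_n)E_n,\qquad\bar G_{n+1}\le\bar G_n+\varepsilon_nE_n.$$
The first inequality shows that $\|x_n-x^*\|^2+\bar G_n$ converges and $\sum E_n<\infty$. The second then shows that $\bar G_n$ converges. Now apply (3.7) and Lemma 2.5(2). ∎

**Theorem 3.4** (Rate at the critical step size) *Assume (3.1), and let $r_n\equiv r$ and $\alpha_n\equiv\theta$. Let $\mathcal R_n$ be the supremum of $\|x_{n+1}-x_n\|$ in (1.1) over all problems in $\mathcal P$ and all $x_1\in C$ with $\operatorname{dist}(x_1,\Omega)\le1$.*

(1) *If $m<c/(1-\kappa)$, then $n^{-1/2}\lesssim\mathcal R_n\lesssim n^{-1/2}$.*

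(2) *If $m=c/(1-\kappa)$ and $r\ne2\alpha$, then $n^{-1/4}\lesssim\mathcal R_n\lesssim n^{-1/4}$.*

**Proof** Take $x^*=P_\Omega x_1$. Then $G_1\le\|p_1+q_1\|^2\lesssim1$, and (3.4) gives $\|x_n-x^*\|\lesssim1$ and $\sum E_n\lesssim1$. In case (1), (3.7) gives $G_n\lesssim E_n$. In case (2), (2.3) gives $G_n^2\lesssim E_n$. As $G_n$ is nonincreasing, we get $nG_n\lesssim1$ and $nG_n^2\lesssim1$, respectively. The upper bounds follow from $\|x_{n+1}-x_n\|^2\le G_n$.

For the lower bounds use Lemma 2.7(1), where $|x_{n+1}-x_n|=|1-M||M|^{n-1}$. Let $t_0>0$ be small. In case (1), take $(\xi,\eta)=(0,1)$ and $t=t_0n^{-1/2}$. In case (2), take $(\xi,\eta)=(-\tau,1)$ and $t=t_0n^{-1/4}$; then $Q=0$ by (3.2), while $\xi+\eta\ne0$. In both cases $|M|^2\ge1-\frac1{2n}$ and $t\lesssim|1-M|$. ∎

**Theorem 3.5** (Strong convergence) *Iteration (1.2) with $r_n\equiv r$ and $\alpha_n\equiv\theta$ is well defined and converges strongly to a point of $\Omega$, for every problem in $\mathcal P$ and all $x_0\in H_1$, $x_1\in C$, if and only if*
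$$r\le2\alpha,\qquad m\le c(1+\theta). \tag{3.8}$$
*In that case $x_n,u_n\to P_\Omega x_0$ and $w_n\to AP_\Omega x_0$ for all admissible sequences.*

**Proof** Assume (3.8), and let $x^*\in\Omega$. Since $\rho\ge0$, Lemma 2.2(1) gives $\|u_n-x^*\|\le\|x_n-x^*\|$. Lemmas 2.2(2) and 2.4(1), with $\gamma=\theta$, give
$$2\langle\tilde q_n,u_n-x^*\rangle\ge(1-\theta)\|\tilde q_n\|^2+\frac{\|q_n-(1+\theta)\tilde q_n\|^2}{1+\theta}. \tag{3.9}$$
As $y_n=u_n-\lambda_n\tilde q_n$, it follows that $\|y_n-x^*\|\le\|u_n-x^*\|$. So the nested closed convex sets $C_n$ contain $\Omega$.

The rest is the usual shrinking projection argument [15]. For $j>n\ge2$,
$$\|x_j-x_n\|^2\le\|x_j-x_0\|^2-\|x_n-x_0\|^2,\qquad\|x_n-x_0\|\le\operatorname{dist}(x_0,\Omega).$$
Thus $x_n\to\bar x$ with $\|\bar x-x_0\|\le\operatorname{dist}(x_0,\Omega)$. From $x_{n+1}\in C_{n+1}$ we get $p_n\to0$ and $\tilde q_n\to0$, and then (3.9) gives $q_n\to0$. By Lemma 2.5(2), $e_n\to0$ and $\bar x\in\Omega$. Hence $\bar x=P_\Omega x_0$.

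Conversely, use the planar model with $x_0=x_1=1$. If $r>2\alpha$, take $C=\mathbb C$ and $\xi=\eta=1$. Then (2.7) gives $|u_1|>|x_1|$ for small $t$.

If $m>c(1+\theta)$, use Lemma 2.7(2) with $\xi=0$, $\delta=1$ and $\eta=1+\theta$. Now $u_1=1$, and $y_1$ is the point called $x_2$ in that lemma. The bracket equals $(1+\theta)\big(c(1+\theta)/m-1\big)<0$, so $|y_1|>|u_1|$ for small $t$.

In either case the closed set $C_2$ excludes the unique solution $0$. The iteration therefore becomes undefined or stays away from $\Omega$. ∎

Finally, consider a single problem with $f=0$. Then (1.1) is the relaxed forward–backward method
$$x_{n+1}=\theta x_n+(1-\theta)\operatorname{prox}_{r\varphi}(x_n-rBx_n), \tag{3.10}$$
where $\varphi=+\infty$ outside $C$. The general theory [6, 7] covers $r<2\alpha(1+\theta)$, and so only $r<4\alpha$. Lemma 2.6 permits arbitrarily large $r$ when $\theta$ is close to $1$. For gradient mappings $B$, conditions of this kind appear in [16]; here $B$ need not be a gradient.

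**Corollary 3.2** *Let $\alpha<\infty$. Iteration (3.10) converges weakly to a point of $GMEP(0,\varphi,B)$, for all $C,\varphi,B$ as in Section 1 for which this set is nonempty and all $x_1\in C$, if and only if $(1-\theta)r<2\alpha$.*

**Proof** Necessity follows from $C=\mathbb R$, $\varphi=0$ and $Bx=x/\alpha$.

For sufficiency, let $x^*$ be a solution, $\lambda=1-\theta$ and $\gamma=\min\{\alpha/r,1/2\}>\lambda/2$. Apply Lemma 2.6 with
$$F=r(B-Bx^*),\qquad h=r\big(\varphi-\varphi(x^*)+\langle Bx^*,\cdot-x^*\rangle\big)\ge0.$$
Then $z=\operatorname{prox}_{r\varphi}(x-rBx)$. Since $\langle\nu,d\rangle=\Delta-h(x)+h(z)\ge-h(x)$, we have
$$\langle Fx,x-x^*\rangle\ge\gamma\|d+\nu\|^2\ge\gamma\|d\|^2-h(x).$$
By (2.5) with $v=x^*$, we also have $\langle\nu,x-x^*\rangle\ge h(x)-\Delta$. Adding these bounds and using Lemma 2.6 gives
$$\|x_{n+1}-x^*\|^2+G(x_{n+1})\le\|x_n-x^*\|^2+G(x_n)-\lambda(2\gamma-\lambda)\|d_n\|^2.$$
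Since $G(x_n)$ is nonincreasing, $\lim\|x_n-x^*\|$ exists and $d_n\to0$. For $s=\min\{r,2\alpha\}$, Lemma 2.2(3) gives $\|x_n-T_sx_n\|\le2\|d_n\|$. Demiclosedness and Opial's lemma finish the proof. ∎
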